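\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{An Elementary Solution of Minimum Determinant Factor Analysis under a Latent Star Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Constrained Minimum Determinant Factor Analysis (CMDFA) asks for the Gaussian latent factors that make $n$ Gaussian observables conditionally independent and share the least information with them. For a covariance matrix generated by a latent star, Hasan, Wei and Moharrer found that there are two outcomes. The star itself is optimal if no edge dominates the others, and otherwise the unique solution has rank $n-1$. We give a short, self-contained proof of this result, including uniqueness and the explicit form of the solution. In each case, optimality follows by evaluating a quadratic form at one vector. The only other tools are the inequality of arithmetic and geometric means and the intermediate value theorem.
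\end{abstract}

\section{INTRODUCTION}

Factor analysis explains the correlations of a Gaussian vector $\vec X$ by a model $\vec X=A\vec Y+\vec Z$, in which the noise $\vec Z$ has a diagonal covariance matrix $D$ and is independent of the latent vector $\vec Y$. A given covariance matrix $\Sigma_x$ admits many such models. Wyner's common information \cite{wyner} suggests choosing the one that minimizes
\begin{equation}\label{info}
I(\vec X;\vec Y)=\tfrac12\log\det\Sigma_x-\tfrac12\log\det D .
\end{equation}
This is the CMDFA problem of Moharrer and Wei \cite{mw}. Hasan, Wei and Moharrer \cite{hwm} determined its solution when $\Sigma_x$ comes from a latent star.

Three lines of earlier work bear on the proof. The first is \cite{hwm} with its longer version \cite{hwmlong}, which contain the only treatment of the whole result that we know. They take an optimality criterion from \cite{mw} and uniqueness from \cite{drs}. The non-dominant case then requires a matrix with prescribed row norms whose columns lie in a given null space. The dominant case is reduced by elimination to intersecting a hyperplane with $n-1$ hyperbolic cylinders, and then to the study of a convex function that need not be monotone.

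The second line is minimum trace factor analysis, where the non-dominance condition goes back to Ledermann \cite{led} and, in a dual form, to Delorme and Poljak \cite{dp}. We rely on \cite[Sec.~3.2]{scpw} for these attributions. The trace inequality in our proof of Theorem~\ref{thmnd} is their result, so the shortest route to that theorem through the literature would be to rescale and quote it. Its dual certificate is a family of vectors that have the prescribed lengths and sum to zero, that is, a closed polygon. The dominant case of the trace problem is solved in \cite{hwmtrace}, but its solution is in general not that of CMDFA.

The third line is diagonal scaling. The vector built in our Lemma~\ref{lemroot} is an instance of the scaling of positive definite matrices studied by Marshall and Olkin \cite{mo} and O'Leary \cite{ol}. Reading a noise matrix off a proposed null vector is also a familiar step in the Frisch scheme \cite{ngtb}.

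This paper contributes a simpler proof, which uses none of these results. Two choices make it short. In the non-dominant case we let the test vector \emph{depend on the competing solution}. One explicit vector then suffices, and no null space matrix or polygon has to be built. In the dominant case we keep the null vector, the parameter $\mu$ and the choice of roots of \cite{hwm}, but we solve for the \emph{null vector} instead of the diagonal entries. Existence becomes the statement that a decreasing function has a fixed point, and the same vector proves feasibility, rank, optimality and uniqueness. We finish by recovering the geometric statement and the bounds of \cite{hwm}, and by giving an exact example.

\section{Definitions and Notations}

Vectors are real columns of length $n\ge2$, a prime denotes transposition, and $\vec 1$ is the all-ones vector. We write $\diag(b_i)$ for the diagonal matrix with entries $b_1,\dots,b_n$, and $M\succeq0$ when $M$ is positive semidefinite. Sums without limits run from $1$ to $n$.

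A vector with entries $b_1\ge\dots\ge b_n>0$ is \emph{dominant} if $b_1>\sum_{i\ge2}b_i$, and \emph{non-dominant} otherwise. Since $b_1$ is the largest entry, a non-dominant vector satisfies $b_k\le\sum_{i\ne k}b_i$ for every $k$.

\section{Formulation of the Problem}

Fix edge weights with $1>|\alpha_1|\ge\dots\ge|\alpha_n|>0$. The latent star is the model $X_i=\alpha_iY+Z_i$, where $Y\sim\mathcal N(0,1)$ and the $Z_i\sim\mathcal N(0,1-\alpha_i^2)$ are independent. Its covariance matrix is
\begin{equation}
\Sigma_x=\vec\alpha\vec\alpha'+\diag(1-\alpha_i^2).
\end{equation}
By \eqref{info}, CMDFA maximizes $\det D$ over diagonal matrices $D$ with $D\succeq0$ and $\Sigma_x-D\succeq0$. The rank of a solution means the rank of $\Sigma_x-D$, which is the number of latent factors. The star is recovered when $\Sigma_x-D=\vec\alpha\vec\alpha'$.

We measure each noise variance relative to its value in the star. Put
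\begin{equation}
\theta_i=\frac{|\alpha_i|}{\sqrt{1-\alpha_i^2}},\qquad d_i=\frac{D_{i,i}}{1-\alpha_i^2},
\end{equation}
so that $\theta_1\ge\dots\ge\theta_n>0$. With the invertible matrix $W=\diag(\alpha_i/\theta_i)$ we have $\Sigma_x-D=WM(\vec d\,)W$, where
\begin{equation}
M(\vec d\,)=\vec\theta\vec\theta'+\diag(1-d_i).
\end{equation}
Thus $\Sigma_x-D$ and $M(\vec d\,)$ have the same rank, and one is positive semidefinite exactly when the other is. Call $\vec d$ \emph{feasible} if its entries are non-negative and, for every $\vec x$,
\begin{equation}\label{form}
\vec x'M(\vec d\,)\vec x=(\vec\theta'\vec x)^2+\sum_i(1-d_i)x_i^2\ \ge\ 0 .
\end{equation}
CMDFA is now the problem of maximizing $\prod_i d_i$ over feasible $\vec d$. The star is the feasible point $\vec d=\vec1$.

\section{Solutions to CMDFA}

Both cases use the following standard sufficient condition.

\begin{lem}\label{lemam}
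Let $\vec d^*$ be feasible with positive entries. If $\sum_i d_i/d_i^*\le n$ for every feasible $\vec d$, then $\vec d^*$ is the unique CMDFA solution.
\end{lem}

\begin{proof}[\textbf{Proof of Lemma \ref{lemam}}]
By the inequality of arithmetic and geometric means,
\[
\prod_i\frac{d_i}{d_i^*}\le\Big(\frac1n\sum_i\frac{d_i}{d_i^*}\Big)^n\le1 .
\]
Equality throughout forces every ratio to equal $1$.
\end{proof}

\subsection{CMDFA Non-dominant Case}

\begin{thm}\label{thmnd}
If $\vec\theta$ is non-dominant, then the star, which has rank $1$, is the unique CMDFA solution of $\Sigma_x$.
\end{thm}

\begin{proof}[\textbf{Proof of Theorem \ref{thmnd}}]
By Lemma~\ref{lemam} it is enough to show that $\sum_i d_i\le n$ for every feasible $\vec d$. This is clear unless $d_k>1$ for some $k$. In that case put
\[
\rho=\theta_k\Big/\sum_{i\ne k}\theta_i\ \in(0,1],
\]
and take $x_k=1$ and $x_i=-\rho$ for $i\ne k$. Then $\vec\theta'\vec x=0$, so \eqref{form} gives
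\[
0<d_k-1\le\rho^2\sum_{i\ne k}(1-d_i).
\]
The last sum is therefore positive. As $\rho\le1$, we get $d_k-1\le\sum_{i\ne k}(1-d_i)$, which says that $\sum_i d_i\le n$.
\end{proof}

\subsection{Dominant Case}

For $\mu\ge0$, the equation
\begin{equation}\label{quad}
\frac1{t_i}-t_i=\mu\theta_i
\end{equation}
has one positive and one negative root. Let $\vec t(\mu)$ consist of the positive root for $i=1$ and the negative roots for $i\ge2$:
\begin{equation}\label{roots}
\begin{aligned}
t_1(\mu)&=\frac{2}{\mu\theta_1+\sqrt{\mu^2\theta_1^2+4}},\\
t_i(\mu)&=-\frac{\mu\theta_i+\sqrt{\mu^2\theta_i^2+4}}{2},\qquad i\ge2 .
\end{aligned}
\end{equation}
For $\mu>0$ we have $0<t_1<1$ and $t_i<-1$ for $i\ge2$.

\begin{lem}\label{lemroot}
If $\vec\theta$ is dominant, then exactly one $\mu>0$ satisfies
\begin{equation}\label{fix}
\vec\theta'\vec t(\mu)=\mu .
\end{equation}
\end{lem}

\begin{proof}[\textbf{Proof of Lemma \ref{lemroot}}]
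Each $t_i(\mu)$ in \eqref{roots} is continuous and decreasing. Hence $\vec\theta'\vec t(\mu)-\mu$ decreases strictly and continuously from $\theta_1-\sum_{i\ge2}\theta_i>0$, its value at $\mu=0$, to $-\infty$.
\end{proof}

\begin{thm}\label{thmd}
Let $\vec\theta$ be dominant, let $\mu>0$ solve \eqref{fix}, and put $\vec t=\vec t(\mu)$. Then the unique CMDFA solution of $\Sigma_x$ is
\begin{equation}\label{sol}
D^*=\diag\Big(\frac{1-\alpha_i^2}{t_i^2}\Big).
\end{equation}
It has rank $n-1$, and it is not the star.
\end{thm}

\begin{proof}[\textbf{Proof of Theorem \ref{thmd}}]
Put $d_i^*=1/t_i^2$ and $M^*=M(\vec d^*)$. Then $d_i^*<1$ for $i\ge2$, so $\vec d^*$ is not the star. By \eqref{fix} and \eqref{quad},
\[
(M^*\vec t\,)_i=\mu\theta_i+t_i-1/t_i=0\quad\text{for all }i .
\]
Since $t_1\ne0$, every vector can be written as $c\vec t+\vec x$ with $x_1=0$. The quadratic form of $M^*$ at this vector equals
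\[
\vec x'M^*\vec x=(\vec\theta'\vec x)^2+\sum_{i\ge2}(1-d_i^*)x_i^2 ,
\]
which is positive unless $\vec x=\vec 0$. So $\vec d^*$ is feasible and $M^*$ has rank $n-1$. Finally, every feasible $\vec d$ satisfies
\[
0\le\vec t\,'M(\vec d\,)\vec t=\vec t\,'\big(M(\vec d\,)-M^*\big)\vec t=n-\sum_i\frac{d_i}{d_i^*},
\]
and Lemma~\ref{lemam} applies.
\end{proof}

Theorems~\ref{thmnd} and~\ref{thmd} prove the main result of \cite{hwm} in full: \emph{the CMDFA solution is unique, it is the star if and only if $\vec\theta$ is non-dominant, and otherwise it has rank $n-1$.}

It remains to express the solution in the terms used there. The diagonal entries $a_i=1-D^*_{i,i}$ of $\Sigma_x-D^*$ lie in $(0,1)$. Indeed $D^*_{i,i}>0$, and a positive semidefinite matrix has a positive diagonal entry in every nonzero row. The intersection statement \cite[Theorem~3]{hwm} is Lemma~\ref{lemroot} in other coordinates. We write $\xi_i$ for the coordinates called $X_i$ in that statement.

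\begin{cor}\label{corx}
If $\vec\theta$ is dominant, then exactly one point with all $\xi_i>\frac12$ satisfies
\begin{align}
\theta_1^2\xi_1-\sum_{i\ge2}\theta_i^2\xi_i&=1+\frac12\sum_i\theta_i^2,\label{plane}\\
\theta_1^2\xi_1^2-\theta_i^2\xi_i^2&=\tfrac14(\theta_1^2-\theta_i^2),\qquad i\ge2 .\label{hyp}
\end{align}
\end{cor}

\begin{proof}[\textbf{Proof of Corollary \ref{corx}}]
Equations \eqref{hyp} say that $\theta_i^2(\xi_i^2-\frac14)$ does not depend on $i$. Their solutions with all $\xi_i>\frac12$ are therefore
\begin{equation}\label{xi}
\xi_i=\sqrt{\frac14+\frac1{\mu^2\theta_i^2}},\qquad\mu>0 .
\end{equation}
In these coordinates \eqref{roots} reads $t_1=\mu\theta_1(\xi_1-\frac12)$ and $t_i=-\mu\theta_i(\xi_i+\frac12)$ for $i\ge2$. Hence \eqref{plane} is \eqref{fix} divided by $\mu$, and Lemma~\ref{lemroot} applies.
\end{proof}

\subsubsection{Bounds of the Solution}

The upper bound below is that of \cite{hwm}. The lower bound is slightly sharper than the one there, which has a factor $\frac12$ before the sum in the numerator.

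\begin{cor}\label{corb}
With $\delta=\theta_1-\sum_{i\ge2}\theta_i>0$, the point of Corollary~\ref{corx} satisfies
\begin{equation}\label{bounds}
\frac12+\frac{1+\sum_{i\ge2}\theta_i^2}{\theta_1\delta}\le\xi_1\le\frac{1+\frac12\sum_i\theta_i^2}{\theta_1\delta}.
\end{equation}
\end{cor}

\begin{proof}[\textbf{Proof of Corollary \ref{corb}}]
By \eqref{hyp}, $\theta_i\xi_i\le\theta_1\xi_1$. So the left side of \eqref{plane} is at least $\theta_1\xi_1\delta$, which gives the upper bound.

It also follows that $\theta_i(\xi_i+\frac12)\le\theta_1(\xi_1+\frac12)$. Since $\theta_i^2(\xi_i^2-\frac14)=\mu^{-2}$ for all $i$, we get $\theta_i(\xi_i-\frac12)\ge\theta_1(\xi_1-\frac12)$. Rearranging \eqref{plane} now gives
\begin{align*}
1+\sum_{i\ge2}\theta_i^2&=\theta_1^2(\xi_1-\tfrac12)-\sum_{i\ge2}\theta_i^2(\xi_i-\tfrac12)\\
&\le\theta_1(\xi_1-\tfrac12)\,\delta ,
\end{align*}
which is the lower bound.
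\end{proof}

\section{Numerical Data}

Let $I^{star}$ and $I^{CMDFA}$ be the values of \eqref{info} at the star and at the optimum. In the dominant case, Theorem~\ref{thmd} gives
\[
I^{star}-I^{CMDFA}=-\sum_i\log|t_i|>0 .
\]
The following instance can be checked by hand. For $\vec\theta=[9,\frac{13}7,\frac{13}7]'$, equations \eqref{quad} and \eqref{fix} hold with
\[
\mu=\tfrac16,\qquad\vec t=[\tfrac12,-\tfrac76,-\tfrac76]' .
\]
Thus $\vec d^*=[4,\frac{36}{49},\frac{36}{49}]'$. The optimal model has two latent factors. Compared with the star, it assigns more noise to the dominant observable and less to the other two, and it saves $\log\frac{72}{49}\approx0.385$ nats. Here $\xi_1=\frac56$, while the two bounds in \eqref{bounds} are approximately $0.666$ and $0.945$.

\begin{thebibliography}{99}

\bibitem{wyner}
A.~D. Wyner, ``The common information of two dependent random variables,'' \emph{IEEE Trans. Inf. Theory}, vol.~21, no.~2, pp.~163--179, 1975.

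\bibitem{mw}
A.~Moharrer and S.~Wei, ``Algebraic properties of solutions to common information of Gaussian vectors under sparse graphical constraints,'' in \emph{Proc. 55th Allerton Conf. on Communication, Control, and Computing}, 2017.

\bibitem{hwm}
M.~M. Hasan, S.~Wei, and A.~Moharrer, ``Latent factor analysis of Gaussian distributions under graphical constraints,'' arXiv:1901.06466, 2019.

\bibitem{hwmlong}
M.~M. Hasan, S.~Wei, and A.~Moharrer, ``Algebraic properties of Wyner common information solution under graphical constraints,'' in \emph{Proc. IEEE ISIT}, 2019. Long version: arXiv:1701.05952.

\bibitem{drs}
G.~Della Riccia and A.~Shapiro, ``Minimum rank and minimum trace of covariance matrices,'' \emph{Psychometrika}, vol.~47, no.~4, pp.~443--448, 1982.

\bibitem{led}
W.~Ledermann, ``On a problem concerning matrices with variable diagonal elements,'' \emph{Proc. Roy. Soc. Edinburgh}, vol.~60, no.~1, pp.~1--17, 1940.

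\bibitem{dp}
C.~Delorme and S.~Poljak, ``Combinatorial properties and the complexity of a max-cut approximation,'' \emph{European J. Combin.}, vol.~14, pp.~313--333, 1993.

\bibitem{scpw}
J.~Saunderson, V.~Chandrasekaran, P.~A. Parrilo, and A.~S. Willsky, ``Diagonal and low-rank matrix decompositions, correlation matrices, and ellipsoid fitting,'' \emph{SIAM J. Matrix Anal. Appl.}, vol.~33, no.~4, pp.~1395--1416, 2012. arXiv:1204.1220.

\bibitem{hwmtrace}
M.~M. Hasan, S.~Wei, and A.~Moharrer, ``Latent factor analysis of Gaussian distributions under graphical constraints,'' in \emph{Proc. IEEE ISIT}, 2020, pp.~2580--2585. arXiv:2001.02712.

\bibitem{mo}
A.~W. Marshall and I.~Olkin, ``Scaling of matrices to achieve specified row and column sums,'' \emph{Numer. Math.}, vol.~12, pp.~83--90, 1968.

\bibitem{ol}
D.~P. O'Leary, ``Scaling symmetric positive definite matrices to prescribed row sums,'' \emph{Linear Algebra Appl.}, vol.~370, pp.~185--191, 2003.

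\bibitem{ngtb}
L.~Ning, T.~T. Georgiou, A.~Tannenbaum, and S.~P. Boyd, ``Linear models based on noisy data and the Frisch scheme,'' \emph{SIAM Review}, vol.~57, no.~2, pp.~167--197, 2015.

\end{thebibliography}

\end{document}
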